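# The Outlier Tolerance of Accelerated Structured Alternating Projections in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be a sum of $r$ complex sinusoids sampled on an $N$-dimensional grid of side $\ell$, and let an adversary corrupt a fraction of the samples. With the usual nearly square Hankel matrix, the known guarantee for Accelerated Structured Alternating Projections (ASAP) scales as $4^{-N}$, and the best guarantees for related Hankel methods scale as $2^{-N}$. We show that ASAP, with its published tuning, breaks down at the fraction $(\sqrt e/2+o(1))^N$ as $N,\ell\to\infty$. This holds for every signal whose rank, incoherence and condition number are $e^{o(N)}$. The convex program Robust-EMaC has the same threshold under its best penalty. Thin Hankel matrices are more robust, and we determine by how much. Suppose that the three signal parameters are bounded, that $\ell\ge4N^{1/3}$, and that all axes share one pencil parameter. Under the best choice of that parameter, the worst-case fraction up to which ASAP keeps a fixed linear rate is $\exp(-N^{2/3+o(1)})$. The main tool is a sharp hypercontractive inequality for sums of uniform random variables.

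## I. Introduction

This paper asks how many adversarial outliers a Hankel method can remove from a fully observed, multi-dimensional, spectrally sparse signal. Write $[m]=\{0,\dots,m-1\}$. The signal is

$$x_t=\sum_{j=1}^r a_j\exp\big(2\pi\imath\langle f_j,t\rangle-\langle d_j,t\rangle\big),\qquad t\in[\ell]^N,\tag{1}$$

with amplitudes $a_j\neq0$, frequency vectors $f_j$ and damping vectors $d_j$. We observe $z=x+s$, where $s$ is nonzero on at most $\alpha n$ of the $n=\ell^N$ samples.

Hankel methods arrange $z$ in a multi-level Hankel matrix, in which $x$ has rank $r$. Chen and Chi [2] introduced the convex program Robust-EMaC and analyzed it for random outlier locations. For arbitrary locations, the algorithm SAP of Zhang and Wang [3] tolerates $\alpha\lesssim1/(\mu c_sr)$. Here $\mu$ is the incoherence, and $c_s$ is $n$ divided by the shorter side of the matrix. Deterministic robust PCA [6], [7], applied to the Hankel matrix, gives the same bound.

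Cai, Cai, Wang and Yin [1] accelerated SAP by a tangent space projection. They proved that the resulting algorithm, ASAP, tolerates $\alpha\lesssim1/(\mu c_sr\kappa)^2$, where $\kappa$ is the condition number. They describe $1/(\mu c_sr)$ as the optimal guarantee, note that their results extend to $N$ dimensions, and ask for a sharper analysis. Later gradient methods [4], [5] also lose a factor $c_s$.

In $N$ dimensions this factor is about $2^N$ at best. It cannot be avoided by an argument that needs every row and column to be sparsely corrupted, because $n/c_s$ samples fill a whole column. We show that the true tolerance is exponentially larger than $1/c_s$, but still exponentially small. Table I gives the comparison.

**Table I.** Dependence on $N$ for nearly square matrices, large $\ell$ and bounded $\mu,r,\kappa$. Earlier bounds are evaluated at $c_s=2^N$.

| Method | Tolerance | Type of result |
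|---|---|---|
| ASAP [1] | $c_s^{-2}=0.25^N$ | sufficient |
| SAP, gradient methods, robust PCA [3]–[7] | $c_s^{-1}=0.5^N$ | sufficient |
| ASAP and Robust-EMaC [this paper] | $c_s^{-0.2786\ldots}=(0.8243\ldots)^N$ | exact exponential rate |

We make three contributions. First, we prove that both methods succeed when a small fraction of *all entries* of the Hankel matrix is corrupted. That fraction does not depend on $N$, and entire rows and columns may be corrupted. Second, we give a matching counterexample for every incoherent signal. Third, we show that the square matrix, which minimizes $c_s$ and is recommended in [1], [2], has the worst exponential rate of all pencil parameters. A second counterexample limits what a thinner matrix can gain.

Our constants are not optimized, so the improvements concern large $N$. For $N=1$ we do not improve the known dependence on $\mu$, $r$ and $\kappa$.

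### A. Formulation and Assumptions

Fix integers $2\le p\le q$ with $p+q=\ell+1$, and set $R=q/p$. The pencil parameter $p$ is the same on every axis. Define

$$[\mathcal H(x)]_{a,b}=x_{a+b},\qquad a\in[p]^N,\ b\in[q]^N.$$

Let $n_1=p^N$, $n_2=q^N$ and $\nu=\sqrt{n_1n_2}$, so that $c_s=n/n_1$. We call the matrix *nearly square* if $q-p\le1$.

Let $\rho_t$ be the number of entries that contain sample $t$. The *weight* $w(t)=\rho_t/\nu^2$ is a probability distribution on the grid. It is the law of $X+Y$, where $X$ and $Y$ are independent and uniform on $[p]^N$ and $[q]^N$. Its relative entropy with respect to the uniform distribution is $ND$, where

$$D=\log\frac{\ell}{q}+\frac2q\sum_{j=1}^{p-1}\frac jp\log\frac jp.\tag{2}$$

For $0<\lambda\le1/4$, put

$$K=\begin{cases}3,&p=q,\\1536R^2\log(9R),&p<q,\end{cases}\qquad\quad \epsilon_\lambda=\frac{\lambda^2}{320\kappa^2}\Big(\frac{\lambda^2}{72\mu r}\Big)^{K}.\tag{3}$$

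**A1.** *The matrix $L=\mathcal H(x)$ has rank $r$ and condition number $\kappa=\sigma_1/\sigma_r$. Its compact SVD $U\Sigma V^*$ satisfies $\|U\|_{2,\infty}^2\le\mu r/n_1$ and $\|V\|_{2,\infty}^2\le\mu r/n_2$.*

For $p=q$ this is the incoherence assumption of [1]. It implies $\mu\ge1$ and $\|x\|_\infty\le\mu r\sigma_1/\nu$.

A1 does not favor any particular $p$. For example, take undamped sinusoids with independent uniform frequencies. The two normalized Vandermonde Gram matrices $G$ satisfy $\mathbb E\|G-I\|_F^2\le r^2/n_1$. Hence, with probability at least $1-8r^2/n_1$, A1 holds with $\mu=2$ and $\kappa\le3\max|a_j|/\min|a_j|$.

**A2.** *The support $\Omega$ of $s$ satisfies $w(\Omega)\le\epsilon_{1/4}$.*

For $p=q$, A2 allows a fraction $c/((\mu r)^3\kappa^2)$ of the matrix entries to be corrupted, with $c$ an absolute constant.

### B. Notations and Paper Organization

For a signal $v$ and $1\le u<\infty$, the norm $\|v\|_u=(\sum_tw(t)|v_t|^u)^{1/u}$ is always weighted. Norms of functions of $X$ or $Y$ refer to their uniform laws. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\ell_1}$ are the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. The map $\mathcal H^\dagger$ averages the entries with $a+b=t$. Thus

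$$\|\mathcal H(v)\|_F=\nu\|v\|_2,\qquad\|\mathcal H(v)\|_{\ell_1}=\nu^2\|v\|_1,\qquad\nu\|\mathcal H^\dagger M\|_2\le\|M\|_F.$$

The projection onto the tangent space at $L$ is $\mathcal P_TM=M-(I-UU^*)M(I-VV^*)$. Logarithms are natural.

Section II recalls the algorithms and states the results. Section III contains the proofs, and Section IV lists open questions.

## II. Algorithms and Their Limits

### A. The Algorithms

Let $\mathcal T_\zeta$ keep the entries of modulus greater than $\zeta$ and set the others to zero. Let $\mathcal D_r$ be a best rank-$r$ approximation, and let $T_k$ be the tangent space at $L_k$. ASAP starts from $s_0=\mathcal T_{\zeta_0}z$ and $L_0=\mathcal D_r\mathcal H(z-s_0)$, and iterates

$$x_k=\mathcal H^\dagger L_k,\qquad s_{k+1}=\mathcal T_{\zeta_{k+1}}(z-x_k),\qquad L_{k+1}=\mathcal D_r\mathcal P_{T_k}\mathcal H(z-s_{k+1}),$$

with $\zeta_{k+1}=\beta\gamma^k\sigma_1(L_k)$. We consider three levels of generality.

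- A tuning is *$\lambda$-regular* if $\zeta_0\ge\|x\|_\infty$, $\beta\ge\lambda\mu r/(\kappa\nu)$ and $\lambda\le\gamma<1$.
- It is *standard* if it is $\frac14$-regular, $\zeta_0\le3\mu r\sigma_1/\nu$ and $\beta\le2\mu r/\nu$. For $p=q$ we have $c_s/n=1/\nu$, so the tunings in Theorems 1 and 2 of [1] are standard. For $p<q$ we read those tunings with $1/\nu$ in place of $c_s/n$.
- An *arbitrary flagging rule* has $\zeta_0\ge\|x\|_\infty$, and then takes $s_{k+1}$ to be the restriction of $z-x_k$ to any set of samples. The set may depend on the data and even on $\Omega$.

Robust-EMaC with penalty $\tau>0$ is the program

$$\operatorname*{minimize}_{x'}\ \|\mathcal H(x')\|_*+\tau\|\mathcal H(z-x')\|_{\ell_1}.\tag{4}$$

### B. Recovery Guarantee

**Theorem 1 (Recovery).** *Under A1 and A2, ASAP with any standard tuning satisfies $\|L_k-L\|_F\le\gamma^k\sigma_r/10$ for all $k$. Moreover, $x$ is the unique solution of (4) with $\tau=2\mu r/\nu$.*

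**Remark 1.** The analysis in [1] keeps the iterates incoherent and never flags a clean sample. We need neither property. Clean samples may be flagged, provided that their total weight stays small.

### C. Lower Bound

Let $0<\epsilon<1$ and $\Lambda=\log(1/\epsilon)$. We corrupt the samples that occur most often in the Hankel matrix:

$$S_\epsilon=\big\{t:\ n\,w(t)\ge e^{ND-2\sqrt{N\Lambda}}\big\}.$$

If $\Lambda>N$, we let $S_\epsilon$ be the whole grid instead.

**Theorem 2 (Counterexample).** *Let $x$ satisfy A1, and obtain $z$ by reversing the sign of $x$ on $S_\epsilon$. At most a fraction $e^{-ND+2\sqrt{N\Lambda}}$ of the samples is corrupted, and the following hold.*

*(a) If $\epsilon\le\epsilon_\lambda$, then under every $\lambda$-regular tuning $x_k\to-x$, and $\|L_k+L\|_F\le\sigma_r/10$ for all $k$.*

*(b) Under an arbitrary flagging rule, $\|L_k+L\|_F\le\sigma_r/10$ whenever $k+1\le1/(40\mu r\kappa\sqrt\epsilon)$.*

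*(c) If $\epsilon\le\epsilon_{1/4}$, then $x$ does not solve (4) for any $\tau>0$.*

Define the *breakdown fraction* $\alpha^*$ of a method at $x$ as the smallest fraction of corrupted samples that can make it fail. Failure means that $x_k\not\to x$, or that $x$ is not the unique solution of (4).

**Corollary 3 (Exact Rate).** *Let $x$ satisfy A1 and put $\Lambda=\log(1/\epsilon_{1/4})$. For ASAP with a standard tuning, and for (4) with its best penalty,*

$$-ND-2\sqrt{N\Lambda}-\Lambda\ \le\ \log\alpha^*\ \le\ -ND+2\sqrt{N\Lambda}.$$

*For fixed $\ell$, the exponent $D$ increases strictly with $p$. If the matrix is nearly square, $N,\ell\to\infty$ and $\log(\mu r\kappa)=o(N)$, then*

$$\alpha^*=\big(\sqrt e/2+o(1)\big)^N.$$

**Remark 2.** By (2), $D<\log(\ell/p)$. So $e^{-ND}$ is exponentially larger than $1/c_s$ for every fixed $\ell$ and $p$. In the regime of the last statement of Corollary 3, Theorem 2(a) shows that no $e^{-o(N)}$-regular tuning improves the rate. For other rules, take $\Lambda=\eta^2N/4$ in Theorem 2(b). A fraction $e^{-(D-\eta)N}$ of outliers then holds ASAP near $-L$ for about $e^{\eta^2N/8}/(40\mu r\kappa)$ iterations, even if the outlier locations are revealed after initialization.

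The exponential loss belongs to the methods and not to the recovery problem. This follows from a variant of the Donoho–Stark uncertainty principle [14].

**Proposition 4 (Identifiability).** *If $\ell\ge4r$, two distinct signals of the form (1) differ on at least $n/(4r)$ samples. Hence $z$ determines $x$ whenever $\alpha<1/(8r)$, in every dimension.*

### D. Extension to Thin Hankel Matrices

Corollary 3 suggests decreasing $p$. This flattens the weights, but ASAP then moves information only about $p$ samples per iteration. The two effects balance at $R\approx N^{1/3}$.

**Theorem 5 (Best Pencil Parameter).**

*(a) Let $\ell\ge4N^{1/3}$ and $p=\lfloor\ell/(2N^{1/3})\rfloor$, and assume A1. There is an absolute constant $C$ such that the conclusions of Theorem 1 hold whenever*

$$\alpha\le\kappa^{-2}\exp\big(-CN^{2/3}\log(2N)\log(2\mu r)\big).$$

*(b) For each $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $N\ge1/c$, let $\ell$ and $p$ be arbitrary, and let $x\equiv-1$, so that $\mu=r=\kappa=1$. Then one can corrupt a fraction at most $e^{-cN^{2/3}}$ of the samples so that, under every flagging rule,*

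$$\|L_k-L\|_F>\gamma^k\|L\|_F\qquad\text{at }k=\lceil N^{2/3}/300\rceil.$$

Part (b) rules out a guarantee with a fixed linear rate, such as the one in [1]. It does not rule out slower convergence.

## III. Proofs

The main step is to show that a Hankel matrix supported on a set of small weight is almost orthogonal to the tangent space, uniformly in $N$. We obtain this from hypercontractivity, whose use for controlling small sets in product spaces goes back to Ahlswede and Gács [9].

### A. Definitions and Auxiliary Lemmas

The first lemma is a typical-set estimate [15], with constants independent of $p$ and $q$.

**Lemma 6.** *Let $\Lambda=\log(1/\epsilon)>0$. If $|\Omega|\le\epsilon\, e^{-ND-2\sqrt{N\Lambda}}n$, then $w(\Omega)\le\epsilon$. Moreover, $|S_\epsilon|\le e^{-ND+2\sqrt{N\Lambda}}n$ and $w(S_\epsilon^c)\le\epsilon$.*

*Proof.* Draw $t$ from $w$ and put $Z=\log(nw(t))$. Then $\mathbb EZ=ND$ and $Z=N\log(\ell/q)-\sum_i\xi_i$, where the variables $\xi_i=\log(p/\rho_{t_i})\ge0$ are independent. Here $\rho_{t_i}$ is the one-dimensional count. We have $\mathbb Ee^{\xi_i}=\ell/q<2$.

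For $|\theta|\le1$ and $\xi\ge0$, the power series gives $e^{\theta\xi}\le1+\theta\xi+\theta^2(e^\xi-1)$. Therefore

$$\mathbb Ee^{\theta(Z-ND)}\le e^{N\theta^2}.$$

This also holds for $\theta>1$, because $Z-ND\le N\log2$.

Take $\theta=\sqrt{\Lambda/N}$. Since $\mathbb E[1_\Omega e^{-Z}]=|\Omega|/n$, Hölder's inequality gives

$$w(\Omega)\le\Big(\frac{|\Omega|}{n}e^{ND+N\theta}\Big)^{\theta/(1+\theta)}\le\big(e^{-\Lambda-\Lambda/\theta}\big)^{\theta/(1+\theta)}=\epsilon.$$

The claims about $S_\epsilon$ are trivial if $\Lambda>N$. Otherwise, the size bound follows from $w(S_\epsilon)\le1$, and Markov's inequality gives $w(S_\epsilon^c)\le e^{N\theta^2-2\theta\sqrt{N\Lambda}}=\epsilon$. ∎

For $W\in\{X,Y\}$, define $\mathcal A_Wf=\mathbb E[f(W)\mid X+Y]$. Its adjoint is $\mathcal A_W^*v=\mathbb E[v(X+Y)\mid W]$. Both are $N$-fold tensor powers of their one-dimensional versions. We use the standard tensorization principle [12, Chs. 9–10]: for $u\ge2$, a tensor product of Markov operators that are contractions from $L^2$ to $L^u$ is again such a contraction.

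**Lemma 7.** *For every $f$, $\|\mathcal A_Xf\|_3\le\|f\|_2$. If $\mathbb Ef=0$, then $\|\mathcal A_Xf\|_2^2\le\|f\|_2^2/(2R)$. For $p=q$, the exponent $3$ cannot be increased.*

For $p=q$, the second bound is a case of the maximal correlation theorem of Dembo, Kagan and Shepp [10]. For $p=q=2$, the first is an inequality for the binary erasure channel, studied by Nair and Wang [11].

*Proof.* It suffices to take $N=1$. The first bound tensorizes as above, and the second because singular values multiply under tensor products.

Let $h$ be real with $\mathbb Eh=0$. Put $\sigma=\|h\|_2$ and $g=\mathcal A_Xh$. For $0\le j\le p$, set

$$\theta_j=\frac jp,\qquad a_j=\theta_j(1-\theta_j),\qquad F_j=\frac1p\sum_{i<j}h(i)=a_jc_j,$$

where $c_0=c_p=0$. For $0<j<p$, the value of $g$ is $(1-\theta_j)c_j$ at $t=j-1$ and $-\theta_jc_j$ at $t=q+j-1$. These points have weights $\theta_j/q$ and $(1-\theta_j)/q$, and $g$ vanishes elsewhere. Thus $\mathbb Eg^2=M_2/R$ and $\mathbb Eg^3=M_3/R$, where

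$$M_2=\frac1p\sum_ja_jc_j^2,\qquad M_3=\frac1p\sum_ja_j(1-2\theta_j)c_j^3.$$

We have $2a_j-a_{j+1}-a_{j-1}=2/p^2$ and $a_{j+1}-a_{j-1}=2(1-2\theta_j)/p$. Also,

$$(F_{j+1}-F_j)^2=a_ja_{j+1}(c_{j+1}-c_j)^2+(a_{j+1}-a_j)(a_{j+1}c_{j+1}^2-a_jc_j^2).$$

Since $\sigma^2=p\sum_j(F_{j+1}-F_j)^2$, summation by parts gives

$$\sigma^2=Q^2+2M_2,\qquad\text{where}\quad Q^2=p\sum_ja_ja_{j+1}(c_{j+1}-c_j)^2.$$

This proves the second bound, for complex functions as well by taking real and imaginary parts.

Another summation by parts gives $M_3=\frac12\sum_ja_ja_{j+1}(c_j^3-c_{j+1}^3)$. Apply the Cauchy–Schwarz inequality, then $(b^2+bc+c^2)^2\le\frac92(b^4+c^4)$ and $a_{j-1}+a_{j+1}\le2a_j$. We get

$$M_3\le\frac32Q\Big(\frac1p\sum_ja_j^2c_j^4\Big)^{1/2}\le\frac32Q\sigma\sqrt{M_2}.$$

The last step uses $a_jc_j^2\le\sigma^2$, which holds because $F_j$ is the covariance of $h(X)$ and $1_{X<j}$.

Put $P=\sqrt{2M_2}$ and $y=\sqrt{1+\sigma^2}$. On the circle $P^2+Q^2=\sigma^2$, the maximum of $P^2+\sigma PQ$ is $\sigma^2(1+y)/2$. Hence

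$$\mathbb E(1+g)^3\le1+\tfrac32(P^2+\sigma PQ)\le1+\tfrac34(y^2-1)(1+y)=y^3-\tfrac14(y-1)^3\le y^3.$$

This is the first bound for $f=1+h\ge0$. The general case follows by scaling and from $|\mathcal A_Xf|\le\mathcal A_X|f|$.

Finally, let $p=q$ and $h=X-\mathbb EX$. Then $g=(X+Y)/2-\mathbb EX$, so $\|1+\tau g\|_u^2=1+(u-1)\tau^2\sigma^2/2+o(\tau^2)$. Comparing with $\|1+\tau h\|_2^2=1+\tau^2\sigma^2$ forces $u\le3$. ∎

**Lemma 8.** *Let $u=2K/(K-1)$. Then $\|\mathcal A_Wf\|_u\le\|f\|_2$ for both $W=X$ and $W=Y$.*

*Proof.* Since $u\le3$, Lemma 7 covers $W=X$ and the case $p=q$. So let $W=Y$, $p<q$ and $N=1$. As before, take $f=1+h\ge0$ with $\mathbb Eh=0$, and put $\sigma=\|h\|_2$ and $g=\mathcal A_Yh$.

*Part 1: an $L^2$ bound.* Let $Y'$ be a conditionally independent copy of $Y$ given $X+Y$. If $|i-j|\le p/2$, then

$$\mathbb P(Y=i,Y'=j)\ge\frac{p-|i-j|}{p^2q}\ge\frac1{2pq}.$$

Consequently,

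$$\sigma^2-\|g\|_2^2=\tfrac12\mathbb E|h(Y)-h(Y')|^2\ge\frac{\mathcal E}{2pq},\qquad\mathcal E:=\sum_{0<j-i\le p/2}|h(i)-h(j)|^2.$$

We bound $\mathcal E$ by the usual canonical path argument. Let $J=\lceil q/\lfloor p/2\rfloor\rceil\le4R$. Join $i<j$ through the points $i+\lfloor k(j-i)/J\rfloor$, $0\le k\le J$. Every step has length at most $p/2$. The index and endpoints of a step leave at most $2J$ possibilities for $j-i$, each of which determines $i$. By Cauchy–Schwarz,

$$q^2\sigma^2=\sum_{i<j}|h(i)-h(j)|^2\le2J^3\mathcal E.$$

Hence $\|g\|_2^2\le(1-1/(256R^2))\sigma^2$.

*Part 2: an $L^3$ bound.* We have $|g(t)|^2\le q\sigma^2/\rho_t$ and $\sum_t\rho_t^{-1/2}\le4\sqrt p+q/\sqrt p$. These give $\|g\|_3^3\le5R^{3/2}\sigma^3$, and so $\|g\|_3^2\le3R\sigma^2$.

*Part 3: interpolation.* Hölder's inequality gives $\|g\|_u\le\|g\|_2^{1-3/K}\|g\|_3^{3/K}$. Since $K\ge6$ and $u-1\le e^{3/K}$,

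$$(u-1)\|g\|_u^2\le\exp\Big(-\frac1{512R^2}+\frac3K\log(3eR)\Big)\sigma^2\le\sigma^2.$$

It remains to use the smoothness inequality $\|1+g\|_u^2\le1+(u-1)\|g\|_u^2$ (see [13]). To verify it, note that $\tau\mapsto\|1+\tau g\|_u^2$ has zero derivative at $0$. By Hölder's inequality, its second derivative on $[0,1)$ is at most $2(u-1)\|g\|_u^2$. ∎

**Lemma 9.** *Under A1, every signal $v$ satisfies*

$$\nu^{-1}\|\mathcal P_T\mathcal H(v)\|_F\le\sqrt{2\mu r}\,\|v\|_1^{1/K}\|v\|_2^{1-1/K}\le\sqrt{2\mu r}\,w(\operatorname{supp}v)^{1/(2K)}\|v\|_2.$$

*Proof.* Row $a$ of $\mathcal H(v)V$ has Euclidean norm at most $\sqrt{\mu rn_2}\,\mathbb E|v_{a+Y}|$. Hence $\|\mathcal H(v)V\|_F\le\sqrt{\mu r}\,\nu\,\|\mathcal A_X^*|v|\|_2$. In the same way, $\|U^*\mathcal H(v)\|_F\le\sqrt{\mu r}\,\nu\,\|\mathcal A_Y^*|v|\|_2$.

By Lemma 8 and duality, $\|\mathcal A_W^*|v|\|_2\le\|v\|_{u'}$, where $1/u'=1/2+1/(2K)$. Now use $\|\mathcal P_TM\|_F^2\le\|U^*M\|_F^2+\|MV\|_F^2$ and Hölder's inequality. ∎

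The next lemma collects consequences of standard tangent space estimates, for which see Wei, Cai, Chan and Leung [8].

**Lemma 10.** *Let $L'$ have rank $r$ and tangent space $T'$, and let $L^+=\mathcal D_r\mathcal P_{T'}(L+E)$. Let $d$, $d_+$ and $m$ be the Frobenius norms of $L'-L$, $L^+-L$ and $E$, each divided by $\sigma_r$. Then*

$$d_+\le2\big(\|\mathcal P_TE\|_F/\sigma_r+2dm+d^2\big),\tag{5}$$

$$d_+^2\le4(m^2+d^4).\tag{6}$$

*If $d_+<1$, then $L^+$ has rank $r$, and*

$$d_+^2\le m^2+d^4+d_+^4,\tag{7}$$

$$\|L^+-L-\mathcal P_TE\|_F\le\big(2(d+d_+)m+d^2+d_+^2\big)\sigma_r.\tag{8}$$

*For $L^+=\mathcal D_r(L+E)$, the bounds (6)–(8) hold with $d=0$.*

*Proof.* Let $U',V'$ be the singular vectors of $L'$. The identity $(I-U'U'^*)U=(I-U'U'^*)(L-L')V\Sigma^{-1}$ gives $\|UU^*-U'U'^*\|\le d$, and the same holds for $V$. So $\mathcal P_T-\mathcal P_{T'}$ has operator norm at most $2d$ with respect to the Frobenius norm. Moreover,

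$$(\mathcal I-\mathcal P_{T'})L=(I-U'U'^*)(L-L')V\Sigma^{-1}U^*(L-L')(I-V'V'^*)$$

has Frobenius norm at most $d^2\sigma_r$.

Put $M=\mathcal P_{T'}(L+E)$. The decomposition $M-L=\mathcal P_{T'}E-(\mathcal I-\mathcal P_{T'})L$ is orthogonal, and $\|L^+-L\|_F\le2\|M-L\|_F$. This gives (5) and (6).

If $d_+<1$, then $L^+$ has rank $r$ by Weyl's inequality. Its tangent space $T^+$ satisfies $L^+=\mathcal P_{T^+}M$. Therefore

$$L^+-L=\mathcal P_{T^+}(M-L)-(\mathcal I-\mathcal P_{T^+})L,$$

and this decomposition is orthogonal too. Applying the first paragraph to both $L'$ and $L^+$ gives (7) and (8). For the last claim, take $M=L+E$. ∎

### B. Local Analysis

Rescale the data and $\zeta_0$ so that $\sigma_r=\nu$. Put

$$\Gamma=\mu r\kappa,\qquad d_k=\|L_k-L\|_F/\nu,\qquad h_k=x_k-x,\qquad v_k=s-s_k.$$

Then $\|x\|_\infty\le\Gamma$ and $\|h_k\|_2\le d_k$. Lemma 10 applies to step $k$ with $E=\mathcal H(v_k)$ and $m=\|v_k\|_2$. The signal $v_{k+1}$ equals $h_k$ on the flagged samples and $s$ on the others.

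**Lemma 11.** *Assume A1 and $w(\Omega)\le\epsilon_\lambda$, and let the tuning be $\lambda$-regular. Suppose that either the tuning is standard or $\|s\|_\infty\le2\|x\|_\infty$. Then $d_k\le1/10$ for all $k$, and $d_k\to0$. For a standard tuning, $d_k\le\gamma^k/10$.*

*Proof.* Write $\epsilon=\epsilon_\lambda$, and set

$$\theta_k=\min\{\beta\nu\kappa\gamma^k,\,2\Gamma\},\qquad d_*=8\Gamma\sqrt\epsilon,\qquad\delta=d_*/\theta_0.$$

We have $\lambda\mu r\le\theta_0\le2\Gamma$ and $\lambda\theta_k\le\theta_{k+1}\le\theta_k$. By (3),

$$d_*\le\frac\lambda{16},\qquad\sqrt\epsilon\le\frac\delta4,\qquad5\delta^2\le\Big(\frac{\lambda^2}{72\mu r}\Big)^K.\tag{9}$$

We show by induction that $d_k\le\delta\theta_k$. This proves the lemma, since $\theta_k\to0$ and a standard tuning has $\theta_k=\gamma^k\theta_0$.

**Base case.** Since $\zeta_0\ge\|x\|_\infty$, the signal $v_0$ vanishes off $\Omega$. On $\Omega$, its entries have modulus at most $\min\{\zeta_0,\|z\|_\infty\}+\|x\|_\infty\le4\Gamma$. By (6), $d_0\le8\Gamma\sqrt\epsilon=\delta\theta_0$.

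**Induction step.** Since $d_k\le d_*\le1/2$, Weyl's inequality gives $\sigma_1(L_k)\in[\frac12\sigma_1,\frac32\sigma_1]$. Under either hypothesis,

$$\zeta_{k+1}\ge\theta_k/2,\qquad\min\{\zeta_{k+1},\|s\|_\infty\}\le\tfrac32\theta_k.$$

A sample is flagged exactly when $|s-h_k|>\zeta_{k+1}$ there. Hence

$$|v_{k+1}|\le|h_k|+\tfrac32\theta_k1_\Omega,\qquad\operatorname{supp}v_{k+1}\subseteq\Omega\cup\{|h_k|>\theta_k/2\}.$$

By (9) and Chebyshev's inequality, $\|v_{k+1}\|_2\le\frac32\delta\theta_k$ and $w(\operatorname{supp}v_{k+1})\le\epsilon+4\delta^2\le5\delta^2$. Lemma 9 and (9) then give

$$\nu^{-1}\|\mathcal P_T\mathcal H(v_{k+1})\|_F\le\frac\lambda6\|v_{k+1}\|_2.$$

Finally, (5) yields $d_{k+1}\le(\lambda/2+8d_*)\delta\theta_k\le\lambda\delta\theta_k\le\delta\theta_{k+1}$. ∎

**Lemma 12.** *Suppose that $s_0=0$, and put $b=\|s\|_2$. Under an arbitrary flagging rule, if $(k+1)b\le1/20$, then $d_k^2$ and $\|v_k\|_2^2$ are at most $2(k+1)b^2\le1/200$.*

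*Proof.* Use induction, with $d_{-1}=0$. We have $\|v_k\|_2^2\le d_{k-1}^2+b^2\le(2k+1)b^2$ and $d_{k-1}^4\le4k^2b^4\le b^2/100$. Thus

$$\|v_k\|_2^2+d_{k-1}^4\le(2k+1.01)b^2\le b/10.$$

By (6), $d_k^4\le0.16b^2$. By (7), $d_k^2\le(2k+1.17)b^2$. ∎

*Proof of Theorem 1.* The claim about ASAP is Lemma 11 with $\lambda=1/4$.

For (4), let $x'=x+h$ with $h\ne0$, and write $\epsilon=\epsilon_{1/4}$. The subgradient inequality for the nuclear norm reads

$$\|L+\mathcal H(h)\|_*\ge\|L\|_*+\operatorname{Re}\langle UV^*,\mathcal H(h)\rangle+\|(\mathcal I-\mathcal P_T)\mathcal H(h)\|_*.$$

The entries of $UV^*$ have modulus at most $\mu r/\nu$. Also, $\|s-h\|_1-\|s\|_1\ge\|h\|_1-2\sqrt\epsilon\|h\|_2$. So the increase in the objective, divided by $\nu$, is at least

$$\nu^{-1}\|(\mathcal I-\mathcal P_T)\mathcal H(h)\|_F+\mu r\|h\|_1-4\mu r\sqrt\epsilon\,\|h\|_2.\tag{10}$$

This expression is homogeneous, so let $\|h\|_2=1$. By (3), $4\mu r\sqrt\epsilon<\mu r(4\mu r)^{-K/2}\le1/4$.

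If the first term of (10) is at least $1/\sqrt2$, then (10) is positive. Otherwise $\nu^{-1}\|\mathcal P_T\mathcal H(h)\|_F\ge1/\sqrt2$. Lemma 9 then gives $\|h\|_1\ge(4\mu r)^{-K/2}$, and (10) is again positive. ∎

### C. The Counterexample

*Proof of Theorem 2.* Lemma 6 bounds the number of corrupted samples. The same data can be written as

$$z=-x+s',\qquad s'=2x\,1_{S_\epsilon^c}.$$

The signal $-x$ satisfies A1 with the same parameters as $x$. Moreover, $\|s'\|_\infty\le2\|x\|_\infty$, and $w(\operatorname{supp}s')\le\epsilon$ by Lemma 6.

Part (a) is Lemma 11 applied to $(-x,s')$.

For (b), note that $|z|=|x|$, so $s_0=0$. Apply Lemma 12 to $(-x,s')$, with $b\le2\Gamma\sqrt\epsilon$.

For (c), Theorem 1 shows that $-x$ has a strictly smaller objective than $x$ when $\tau=2\mu r/\nu$. Their nuclear norms are equal, so the same strict inequality holds for every $\tau>0$. ∎

*Proof of Corollary 3.* The lower bound follows from Lemma 6 and Theorem 1. The upper bound follows from Theorem 2.

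For monotonicity, let $w$ and $w'$ be the one-dimensional weights for $p$ and $p+1$. Since $\rho_t=\min\{t+1,p,\ell-t\}$, the law $w'$ is a mixture of $w$ and a law supported where $w$ is largest. As $w'\ne w$, Gibbs' inequality gives

$$\sum w'\log(\ell w')>\sum w'\log(\ell w)\ge\sum w\log(\ell w).$$

For nearly square matrices $K$ is bounded, so $\Lambda=o(N)$. As $\ell\to\infty$, (2) gives $D\to\log2+2\int_0^1y\log y\,dy=\log2-\frac12$. ∎

*Proof of Proposition 4.* The difference of the two signals is $\sum_{j=1}^mc_j\omega_j^t$, with $1\le m\le2r$, nonzero $c_j$, and distinct points $\omega_j\in(\mathbb C\setminus\{0\})^N$. Let $B$ be the set of exponents of the standard monomials for the ideal of these points, under any monomial order. Then $B$ is downward closed, $|B|=m$, and the matrix $(\omega_j^t)_{t\in B,\,j\le m}$ is invertible. Hence every translate of $B$ contains a sample where the difference is nonzero.

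Let $b_i$ be the largest $i$-th coordinate in $B$. Downward closure gives $\sum_ib_i\le m-1$. So the grid contains $\prod_i(\ell-b_i)\ge n(1-2r/\ell)\ge n/2$ translates of $B$. Each sample lies in at most $2r$ of them. ∎

### D. Thin Hankel Matrices

*Proof of Theorem 5(a).* Here $p\ge2$ and $N^{1/3}\le R\le4N^{1/3}$. Since $\rho_t\le n_1$,

$$w(\Omega)\le\alpha(\ell/q)^N\le\alpha e^{N/R}\le\alpha e^{N^{2/3}}.$$

By (3), $\log(1/\epsilon_{1/4})\le2\log\kappa+O(N^{2/3}\log(2N)\log(2\mu r))$. So A2 holds if $C$ is large enough. ∎

*Proof of Theorem 5(b).* Put $k_*=\lceil N^{2/3}/300\rceil$. Throughout, $N$ is sufficiently large in terms of $\gamma$ alone.

If $R\le N^{1/3}$, we use the counterexample of Theorem 2. In one dimension, $D=\ell^{-1}\sum_t\varphi(\ell w(t))$, where $\varphi(y)=y\log y-y+1\ge0$. At least $p/2$ samples have $\rho_t\le\lceil p/4\rceil$, and each of them has $\ell w(t)\le4/5$. Thus

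$$D\ge\frac{\varphi(4/5)}{4R}\ge\frac1{200R}.$$

Take $\Lambda=N^{1/4}$. The corrupted fraction is at most $\exp(-N^{2/3}/200+2N^{5/8})$, and Theorem 2(b) gives $\|L_{k_*}-L\|_F\ge1.9\|L\|_F$.

Now let $R>N^{1/3}$, and put $\delta=\frac1{100}\min\{1,\log(1/\gamma)\}$. We construct a smooth bump that ASAP can remove only slowly. Note that $\sigma_r=\|L\|_F=\nu$.

*Part 1: the linearized iteration.* The singular vectors of $L$ are constant, so

$$\mathcal H^\dagger\mathcal P_T\mathcal H=\mathcal M+\mathcal N,\qquad\mathcal M=\mathcal A_Y\mathcal A_Y^*,\qquad\mathcal Nv=\mathcal A_X\mathcal A_X^*v-\mathbb Ev.$$

The operator $\mathcal M$ preserves positivity and constants, and is a contraction in every $L^u(w)$. By Lemma 7, duality and $1/R\le\delta$,

$$\|\mathcal Nv\|_2\le\min\{\|v\|_{3/2},\ \delta\|v\|_2\}.\tag{11}$$

*Part 2: the corruption.* Define

$$\psi(t)=\max\Big\{0,\ \cos\frac{2\pi(t-(\ell-1)/2)}{\ell}\Big\},\qquad s_t=\prod_{i=1}^{j}\psi(t_i),\qquad j=\Big\lfloor\frac{\delta N^{2/3}}4\Big\rfloor.$$

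Then $|z|\le1$, so $s_0=0$. Since $R$ is large, the support of $\psi$ lies in $[p-1,q-1]$ and has at most $2q/3$ points. Therefore both $|\Omega|/n$ and $w(\Omega)$ are at most $(2/3)^j$, which gives the required sparsity.

We have $\psi^2\ge1/2$ on at least $\ell/4-1$ points, so $\|\psi\|_2\ge1/3$. With $b=\|s\|_2$ and $\eta=(2/3)^{j/6}$, it follows that

$$3^{-j}\le b\le\eta,\qquad\|s\|_{3/2}\le\eta b.\tag{12}$$

For $t$ in the support of $\psi$, the one-dimensional operator $\mathcal M$ acts by $\mathcal M\psi(t)=\mathbb E\psi(t-X+X')$, with $X,X'$ independent and uniform on $[p]$. Bounding $\psi$ below by the cosine gives

$$\mathcal M\psi(t)\ge\psi(t)\,\mathbb E\cos\frac{2\pi(X'-X)}\ell\ge\Big(1-\frac4{R^2}\Big)\psi(t).$$

Off the support this inequality is trivial. Taking products over the coordinates yields

$$\mathcal Ms\ge(1-4/R^2)^js\ge(1-\delta)s.\tag{13}$$

*Part 3: comparison.* By (12), Lemma 12 applies for all $k\le k_*$. The matrices being truncated are real and within $\nu/10$ of $L$, so their rank-one truncations are unique and real. By (8) and Lemma 12,

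$$h_k=\mathcal Mv_k+\mathcal Nv_k+\xi_k,\qquad\|\xi_k\|_2\le12(k+1)b^2.$$

Define the nonnegative signals

$$G_k=\sum_{i=0}^k\mathcal M^is,\qquad\phi_{-1}=0,\qquad\phi_k=\mathcal M\phi_{k-1}+|\mathcal Nv_k+\xi_k|.$$

We claim that, pointwise,

$$(1-\delta)^ks-\phi_{k-1}\le v_k\le G_k+\phi_{k-1},\tag{14}$$

$$(1-\delta)^{k+1}s-\phi_k\le h_k\le\mathcal MG_k+\phi_k.\tag{15}$$

Indeed, (14) holds for $v_0=s$. Applying $\mathcal M$ to (14) and using (13) gives (15). Each entry of $v_{k+1}$ equals the corresponding entry of $h_k$ or of $s$. Hence (15) gives (14) at the next step, whichever samples are flagged.

By (14), we can write $v_k=v'+v''$ with $0\le v'\le G_k$ and $|v''|\le\phi_{k-1}$. Apply the first bound in (11) to $v'$ and the second to $v''$. Together with (12), this gives

$$\|\phi_k\|_2\le(1+\delta)\|\phi_{k-1}\|_2+13(k+1)\eta b,$$

and so $\|\phi_k\|_2\le13(k+1)^2(1+\delta)^k\eta b$.

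*Part 4: conclusion.* Take $k=k_*$. We have

$$\eta\le2e^{-0.016\delta N^{2/3}},\qquad\Big(\frac{1+\delta}{1-\delta}\Big)^k\le2e^{0.01\delta N^{2/3}}.$$

Hence $\|\phi_k\|_2\le\frac12(1-\delta)^{k+1}b$ for large $N$. By (15), (12) and $j\le75\delta k$,

$$d_k\ge\|h_k\|_2\ge\tfrac12(1-\delta)^{k+1}3^{-j}\ge\tfrac14e^{-85\delta k}>e^{-100\delta k}\ge\gamma^k.\qquad∎$$

## IV. Conclusion

For incoherent, well-conditioned signals of moderate rank in high dimension, the outlier tolerance of ASAP and Robust-EMaC is set by the entropy of the Hankel weights rather than by $c_s$. With nearly square matrices on long axes, the factor $4^{-N}$ in [1] improves to $(\sqrt e/2+o(1))^N$ and no further. With the best common pencil parameter, ASAP keeps a fixed linear rate up to the fraction $\exp(-N^{2/3+o(1)})$.

Several questions remain open. We do not know the best power of $\mu r$ in A2. It would also be useful to know whether thin matrices tolerate more outliers when $\gamma$ tends to one with $N$, and whether a reweighted iteration can reach the dimension-free fraction of Proposition 4 at the cost of ASAP.

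## References

[1] H. Cai, J.-F. Cai, T. Wang, and G. Yin, "Accelerated structured alternating projections for robust spectrally sparse signal recovery," *IEEE Trans. Signal Process.*, vol. 69, 2021. arXiv:1910.05859.

[2] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1304.8126.

[3] S. Zhang and M. Wang, "Correction of corrupted columns through fast robust Hankel matrix completion," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] H. Cai, J.-F. Cai, and J. You, "Structured gradient descent for fast robust low-rank Hankel matrix completion," *SIAM J. Sci. Comput.*, vol. 45, 2023.

[5] H. Cai, L. Huang, X. Lu, and J. You, "Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent," arXiv:2406.07409.

[6] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

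[7] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," in *Proc. NIPS*, 2014. arXiv:1410.7660.

[8] K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, "Guarantees of Riemannian optimization for low rank matrix recovery," *SIAM J. Matrix Anal. Appl.*, vol. 37, 2016.

[9] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[10] A. Dembo, A. Kagan, and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

[11] C. Nair and Y. N. Wang, "Evaluating hypercontractivity parameters using information measures," in *Proc. IEEE ISIT*, 2016.

[12] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

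[14] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
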